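\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A Short Proof of the Coded Caching Load for Two-dimensional Ultra-Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-dimensional (2D) caching-aided ultra-dense network (UDN) of Cheng, Xu, Zhang and Wu, cache nodes form a $K_1\times K_2$ wrap-around grid with $K_1,K_2\ge3$, and a user reads the nodes within distance $r$, where $\frac{\sqrt2}{2}\le r\le1$. Their main theorem gives an achievable transmission load at every memory ratio $t/(K_1K_2)$ with $t$ an integer. Its proof lists, for each type of user, the multicast signals that the user can rebuild. We give a short proof in the same model, with the same uncoded placement and subpacketization. The delivery is a single formula, and one lexicographic comparison bounds the number of unknowns left at a user of any type. No signal has to be listed or modified, and the types need no separate treatment.
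\end{abstract}

\section{Introduction}
Caching moves part of the traffic of a network from busy hours to quiet ones. Maddah-Ali and Niesen (MN) \cite{MN} showed that it also makes coded multicasting possible. If each of $K$ users caches a fraction $t/K$ of a library, then $\frac{K-t}{t+1}$ broadcast files satisfy any requests. This load is within a constant factor of the optimum when there are at least $K$ files \cite{YMA}.

In an ultra-dense network (UDN) the caches are at access points, and a user may reach several of them. This multi-access problem was formulated for a ring in \cite{HKD}. It has since been studied for combinatorial topologies \cite{MKR,BE} and for grids on which all users read equally many nodes \cite{ZWCC}. More recently, \cite{YWC} treated arbitrary topologies by graph coloring algorithms, and \cite{WWCC} determined the optimal load on the ring under the cyclically separated placement.

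Cheng, Xu, Zhang and Wu \cite{CXZW} studied a two-dimensional (2D) grid on which a user reads between one and four nodes, depending on its position. Their Scheme A runs the MN scheme once for each sub-type of users. Their main result \cite[Theorem 2]{CXZW} is the smaller load of Scheme B. To prove it, they count nine families of original or modified MN signals that a user can rebuild (two, three and four families for the three multi-access types). They then check that the families of each type are disjoint, and remove the redundancy with maximum distance separable (MDS) codes. We know of no other proof.

In this paper we count what a user \emph{cannot} cancel. An upper bound on this number suffices, so disjointness plays no role, and one bound serves all types. The contributions are as follows.
\begin{itemize}
\item Let there be $K=K_1K_2$ nodes, with $K_1,K_2\ge3$, under the MN placement with parameter $t$. We show that the $K$ users of a sub-type, each reading $a$ nodes, can be served with
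\begin{equation}\label{eq:Sa}
S_a=\binom{K-a}{t+1}+\sum_{j=0}^{a-1}\binom{K-a-j}{t}
\end{equation}
packets. Summing over the sub-types gives \cite[Theorem 2]{CXZW} for all of its parameters.
\item We classify the users by sorting four distances, in place of the systems of inequalities in \cite[Appendix A]{CXZW}.
\end{itemize}
These proofs use no outside result. A separate corollary uses the converse of \cite{YMA} to recover the order optimality of the load, against the benchmark of \cite{CXZW} and with at least as many files as users.

Several ingredients are not ours. The placement, the grouping into sub-types, and the idea of omitting packets that their requester already has and compressing the rest come from \cite{CXZW}. Multicast messages on the ring were compressed earlier in \cite{CWLZC}. Our decoding step is the local coloring argument of Shanmugam, Dimakis and Langberg \cite{SDL}, which was applied to caching in \cite{JTLC} and to multi-access caching in \cite{RK}. The ordering in Lemma \ref{lem:overlap} is the familiar device for bounding sumsets in ordered groups. What we add is the uniform count \eqref{eq:Sa}.

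Section \ref{sec:model} describes the system, Section \ref{sec:scheme} contains the whole proof of the main theorem, and Section \ref{sec:perf} discusses order optimality and an example. Section \ref{sec:conc} concludes. We write $[0:n)=\{0,\ldots,n-1\}$, write $\binom{\cK}{t}$ for the family of $t$-subsets of $\cK$, and put $\binom nk=0$ for $k>n$.

\section{The 2D caching-aided UDN system}\label{sec:model}
We recall the $(K_1,K_2,U,r,M,N)$ system of \cite{CXZW}. A server holds $N$ files $W_0,\ldots,W_{N-1}$ of equal size and broadcasts without error to $U$ users, who have no caches. There are $K=K_1K_2$ cache nodes, $K_1,K_2\ge3$, each able to store $M$ files. They lie at the integer points $\cK=\mathbb Z_{K_1}\times\mathbb Z_{K_2}$ of the torus $\mathbb R^2/(K_1\mathbb Z\times K_2\mathbb Z)$. A user reads, at no cost, all nodes within distance $r$, where $\frac{\sqrt2}{2}\le r\le1$. These nodes form its \emph{access set}.

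As in \cite{CXZW}, there is one user per access set; further users are handled by repeating the delivery. The classification in \cite[Appendix A]{CXZW} disregards positions on the boundary of a service disc. We need only two instances of this convention: no user is at the center of a grid square when $r=\frac{\sqrt2}{2}$, and no user is at a node when $r=1$.

A scheme has two phases.
\begin{itemize}
\item Placement phase: the files are cut into $F$ equal packets each, and the nodes store uncoded packets before the requests are known.
\item Delivery phase: every user names a file, and the server broadcasts coded packets from which, together with its access set, the user must recover that file.
\end{itemize}
The \emph{transmission load} is the worst-case number of broadcast packets divided by $F$. Throughout, $t=KM/N$ is an integer with $0\le t\le K$. As usual, files are long enough for packets to be viewed as vectors over a large finite field.

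\section{One scheme for all types of users}\label{sec:scheme}
\subsection{The Classification of Users}
A \emph{shape} is one of the following eight subsets of $\mathbb Z^2$, up to translation: a point (Type I), two adjacent points (Type II, two shapes), three corners of a unit square (Type III, four shapes), or all four corners (Type IV).

\begin{lemma}\label{lem:shapes}
Every access set is a translate of a shape, reduced modulo $(K_1,K_2)$. Types III and IV do not occur if $r=\frac{\sqrt2}{2}$, and Type I does not occur if $r=1$.
\end{lemma}
\begin{proof}
Lift the user to the plane. By the symmetries of $\mathbb Z^2$ we may place it at $(x,y)$ with $0\le y\le x\le\frac12$. Its squared distances to $(0,0),(1,0),(0,1),(1,1)$ satisfy
\[
x^2+y^2\ \le\ (1-x)^2+y^2\ \le\ x^2+(1-y)^2\ \le\ (1-x)^2+(1-y)^2 .
\]
Any other integer point is at distance at least $1$, with equality only if $x=y=0$, so it is out of reach. The user therefore reads an initial segment of this list of four points. The first value is at most $\frac12$, so the segment is nonempty. The second is at most $(1-x)^2+x^2\le1$, which excludes Type I for $r=1$. The third is at least $y^2+(1-y)^2$ and exceeds $\frac12$ unless $x=y=\frac12$, which excludes Types III and IV for $r=\frac{\sqrt2}{2}$.
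\end{proof}

So we serve the same users as \cite{CXZW}: a \emph{sub-type} of $K$ users, one per translate, for each shape not excluded. This gives $U=3K$, $8K$ and $7K$ for $r=\frac{\sqrt2}{2}$, $\frac{\sqrt2}{2}<r<1$ and $r=1$ respectively. An absent user is assigned an arbitrary request.

Fix a shape $\cA$ with $a$ points. List them in lexicographic order, and translate $\cA$ so that the list is
\[
0=x_0<x_1<\cdots<x_{a-1}.
\]
For $g\in\cK$, \emph{user $g$} is the user with access set $\cA_g=g+\cA\subseteq\cK$. Note that $g\in\cA_g$. The following is all that we need to know about overlaps.

\begin{lemma}\label{lem:overlap}
For $u\in\cK$ and $j\in[0:a)$, we have $|\cA_u\cup\cA_{u+x_j}|\ge a+j$.
\end{lemma}
\begin{proof}
We may take $u=0$. In $\mathbb Z^2$, every point of $x_j+\cA$ is lexicographically at least $x_j$. Hence $\cA\cup(x_j+\cA)$ contains the $j$ points $x_0,\ldots,x_{j-1}$ besides the $a$ points of $x_j+\cA$. This union lies in $\cA+\cA$, hence in a $3\times3$ block of integer points. Since $K_1,K_2\ge3$, its points remain distinct in $\cK$.
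\end{proof}

\subsection{The Coded Caching Scheme}
\begin{itemize}
\item \textbf{The placement phase} is that of \cite{MN}. File $W_n$ is cut into $F=\binom Kt$ packets $W_{n,\cT}$, $\cT\in\binom{\cK}{t}$, and $W_{n,\cT}$ is stored at the nodes in $\cT$. Each node holds a fraction $t/K=M/N$ of the library. User $g$ can read $W_{n,\cT}$ exactly when $\cT\cap\cA_g\ne\emptyset$.
\item \textbf{The delivery phase} is run once for each sub-type. Choose distinct nonzero field elements $\alpha_{\cS}$, $\cS\in\binom{\cK}{t+1}$. If user $g$ requests $W_{d_g}$, the server sends the $S_a$ packets
\begin{equation}\label{eq:Y}
Y_i=\sum_{g\in\cK}\ \sum_{\cT\in\binom{\cK\setminus\cA_g}{t}}\alpha_{\cT\cup\{g\}}^{\,i}\,W_{d_g,\cT},\qquad i\in[0:S_a),
\end{equation}
where $S_a$ is given by \eqref{eq:Sa}. We call the $(t+1)$-set $\cT\cup\{g\}$ the \emph{label} of the term $(g,\cT)$.
\end{itemize}

\begin{lemma}\label{lem:decode}
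Every user of the sub-type recovers its file from \eqref{eq:Y} and its access set.
\end{lemma}
\begin{proof}
User $u$ subtracts from each $Y_i$ all terms whose $\cT$ meets $\cA_u$. A term $(g,\cT)$ survives only if $\cT$ avoids $\cA_u\cup\cA_g$. We count the labels of the surviving terms.
\begin{itemize}
\item If $g\notin\cA_u$, the label is a $(t+1)$-subset of $\cK\setminus\cA_u$. There are $\binom{K-a}{t+1}$ such subsets.
\item If $g\in\cA_u$, then $g=u+x_j$ for some $j\in[0:a)$. By Lemma \ref{lem:overlap}, this $g$ leaves at most $\binom{K-a-j}{t}$ choices of $\cT$.
\end{itemize}
So at most $S_a$ labels survive. The user now knows $\sum_{\cS}\alpha_{\cS}^{\,i}X_{\cS}$ for all $i\in[0:S_a)$, where $\cS$ runs over these labels and $X_{\cS}$ is the sum of the surviving packets with label $\cS$. This is a Vandermonde system with at most $S_a$ unknowns, so it determines every $X_{\cS}$.

Let $W_{d_u,\cT}$ be a packet that the user lacks, so that the term $(u,\cT)$ survives. Any other term $(g,\cT')$ with label $\cT\cup\{u\}$ has $g\ne u$. Then $u\in\cT'\cap\cA_u$, and that term has been subtracted. Hence $X_{\cT\cup\{u\}}=W_{d_u,\cT}$.
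\end{proof}

\subsection{The Transmission Load}
It remains to add over the sub-types. Put
\[
c=\binom{K-1}{t+1},\qquad b_i=\binom{K-i}{t}.
\]
Pascal's rule gives $\binom{K-a}{t+1}=c-\sum_{i=2}^{a}b_i$, so \eqref{eq:Sa} reads
\begin{equation}\label{eq:list}
\begin{aligned}
S_1&=c+b_1,& S_3&=c-b_2+b_4+b_5,\\
S_2&=c+b_3,& S_4&=c-b_2-b_3+b_5+b_6+b_7.
\end{aligned}
\end{equation}
By Lemmas \ref{lem:shapes} and \ref{lem:decode}, in the three ranges of $r$ it suffices to send
\[
S_1+2S_2,\qquad S_1+2S_2+4S_3+S_4,\qquad 2S_2+4S_3+S_4
\]
packets respectively. Moreover, if $t/K=\mu>0$ is fixed and $K\to\infty$, then
\[
\frac{b_i}{F}=\prod_{l=0}^{i-1}\frac{K-t-l}{K-l}\to(1-\mu)^i,\qquad
\frac cF=\frac{K-1}{t+1}\cdot\frac{b_2}{F}\to\frac{(1-\mu)^2}{\mu}.
\]
This proves the main theorem.

\begin{theorem}[{\cite[Theorem 2]{CXZW}}]\label{thm:main}
Let $K_1,K_2\ge3$ and $K=K_1K_2$, and let $t=KM/N\in\{0,\ldots,K\}$. The $(K_1,K_2,U,r,M,N)$ 2D caching-aided UDN system has a scheme with uncoded placement, $F=\binom Kt$ packets per file, and load
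\[
R_{\rm B}=\frac1F\begin{cases}
3c+b_1+2b_3,& r=\frac{\sqrt2}{2},\\
8c+b_1-5b_2+b_3+4b_4+5b_5+b_6+b_7,& \frac{\sqrt2}{2}<r<1,\\
7c-5b_2+b_3+4b_4+5b_5+b_6+b_7,& r=1.
\end{cases}
\]
If $\mu=M/N>0$ is fixed, $p=1-\mu$ and $K\to\infty$, then
\[
R_{\rm B}\to\begin{cases}
3p^2/\mu+p+2p^3,& r=\frac{\sqrt2}{2},\\
8p^2/\mu+p-5p^2+p^3+4p^4+5p^5+p^6+p^7,& \frac{\sqrt2}{2}<r<1,\\
7p^2/\mu-5p^2+p^3+4p^4+5p^5+p^6+p^7,& r=1.
\end{cases}
\]
\end{theorem}

\begin{remark}
In the last two cases, the finite formula printed in \cite[Theorem 2]{CXZW} expands to ours with $2b_3$ in place of $b_3$. The derivation, the limits and the example in \cite{CXZW} all agree with $b_3$. We have proved the smaller load, which implies the printed one.
\end{remark}

\begin{remark}\label{rem:A}
The $b_i$ are nonincreasing, so \eqref{eq:list} gives $S_4\le S_3\le S_2\le S_1=\binom{K}{t+1}$. Hence
\[
R_{\rm B}\le R_{\rm A}:=\frac UK\cdot\frac{K-t}{t+1},
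\]
where $R_{\rm A}$ is the load of Scheme A. Thus \cite[Theorem 1]{CXZW} follows as well.
\end{remark}

\begin{remark}
Lemmas \ref{lem:overlap} and \ref{lem:decode} do not depend on the list of shapes. They hold, with the same proofs, for every nonempty finite $\cA\subset\mathbb Z^2$ such that the points of $\cA+\cA$ remain distinct modulo $(K_1,K_2)$.
\end{remark}

\section{Performance analyses}\label{sec:perf}
\subsection{Order Optimality}
A user with $a$ nodes reads a fraction $\lambda_a=1-b_a/F$ of the library. The benchmark of \cite{CXZW} is the optimal load $R^*$ of the shared-link system in which each of the $U$ users has a private cache of the corresponding size $\lambda_aN$. We use the following published converse.

\begin{lemma}[{\cite[Theorem 1]{YMA}}]\label{lem:YMA}
A shared-link system with $N$ files and $n\le N$ users, each caching $\lambda N$ files, has optimal load at least
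\[
\frac1\gamma\cdot\frac{n(1-\lambda)}{1+n\lambda},\qquad\gamma=2.00884.
\]
\end{lemma}
The bound in \cite{YMA} is $1/\gamma$ times the linear interpolation of $\frac{n-s}{1+s}$ between integers, evaluated at $s=n\lambda$. The form above follows because this function is convex.

\begin{corollary}\label{cor:order}
Under the assumptions of Theorem \ref{thm:main}, let $N\ge U$. Then $R_{\rm B}$ is at most $6.03R^*$, $16.08R^*$ and $35.2R^*$ for $r=\frac{\sqrt2}{2}$, $\frac{\sqrt2}{2}<r<1$ and $r=1$ respectively. The first two bounds also hold for $R_{\rm A}$.
\end{corollary}
\begin{proof}
Deleting users cannot increase $R^*$. If $r<1$, keep the $K$ users of Type I. Lemma \ref{lem:YMA} gives $\gamma R^*\ge\frac{K-t}{t+1}$, and Remark \ref{rem:A} gives the factors $3\gamma$ and $8\gamma$.

If $r=1$, keep the $2K$ users of Type II. Since $\lambda_2\le2t/K$,
\[
\gamma R^*\ge\frac{2Kb_2}{(1+4t)F}\ge\frac{Kb_2}{2(t+1)F}.
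\]
On the other hand, $(t+1)(K-2-t)\le(K-1)^2/4\le(K-2)(K/4+1)$, so
\[
S_2=\frac{b_2}{t+1}\left(K-1+\frac{(t+1)(K-2-t)}{K-2}\right)\le\frac{5Kb_2}{4(t+1)}.
\]
Therefore $R_{\rm B}\le7S_2/F\le17.5\,\gamma R^*$.
\end{proof}

The corresponding constants in \cite{CXZW} are $18$, $48$ and $42$, for $K\to\infty$. For $r<1$, the Type I users form a shared-link system inside the UDN, so our bounds also hold against the optimal load of the UDN itself. For $r=1$ we claim only the comparison with $R^*$.

\begin{remark}
For $r=1$, the factor $42$ is stated in \cite{CXZW} for Scheme A, and in that form it does not hold at all memory ratios. Every user then caches at least $\lambda_2N$ files in the benchmark, so $R^*\le(1-\lambda_2)/\lambda_2$ by \cite[Eq.~(20)]{YMA}. For fixed $0<\mu<1$ this gives $\liminf R_{\rm A}/R^*\ge7(2-\mu)/(1-\mu)$, which exceeds $42$ when $\mu>4/5$. Corollary \ref{cor:order} shows that the factor is valid for $R_{\rm B}$.
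\end{remark}

\subsection{Example for Theorem \ref{thm:main}}
Take $K_1=K_2=3$ and $t=2$, so that $F=36$. A Type IV user is left with at most $\binom53=10$ labels that avoid its four nodes. Its four nodes account for at most $\binom52,\binom42,\binom32,\binom22$ further labels, so $S_4=30$. In the same way $S_1=84$, $S_2=71$ and $S_3=51$. The loads in the three ranges of $r$ are $\frac{226}{36}$, $\frac{460}{36}$ and $\frac{376}{36}$, matching the packet counts in the example of \cite{CXZW}.

The count also shows where the load can be lowered. The unions in Lemma \ref{lem:overlap} have exact sizes $3,5,5$ for Type III and $4,6,6,7$ for Type IV. Using these in Lemma \ref{lem:decode} reduces $S_3$ by $b_4-b_5$ and $S_4$ by $b_5-b_6$. In the example, $460$ becomes $441$.

\section{Conclusion}\label{sec:conc}
We gave a short proof of the load that Cheng, Xu, Zhang and Wu obtained for the 2D caching-aided UDN. After a user cancels what it can read, at most $S_a$ unknowns remain whatever the shape of its access set, and $S_a$ Vandermonde equations determine them. Adding these numbers over the shapes gives the theorem in all three ranges of the service radius.

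\end{document}
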